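# Variance Reduction for the Bregman Stochastic Proximal Point Algorithm without Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traoré and Ochs showed that variance reduction gives the Bregman stochastic proximal point algorithm (BSPPA) an $O(1/k)$ rate with a constant stepsize. Their variance-reduced methods need relatively smooth components, an interior minimizer and bounds on a gain function of the kernel. We propose a variance-reduced BSPPA that needs none of these. Under a growth condition on the subgradients in the local norms of the kernel, it minimizes an average of $n$ nonsmooth convex functions at the rate $O(\sqrt n/k)$, with a constant stepsize and one proximal step per iteration. For relatively strongly convex components the rate is $O(n/k^2)$, with no symmetry coefficient. Both rates are optimal in $n$ and $k$ over the class considered. For separable kernels the constants contain no dimension factor. Minimizers may lie on the boundary, and the proximal steps may be inexact.

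## 1. Introduction

We study the finite-sum problem
$$
\operatorname*{minimize}_{x\in\overline{\operatorname{dom}h}}\ F(x):=\frac1n\sum_{i=1}^nf_i(x)+R(x),\tag{1.1}
$$
where $f_1,\dots,f_n$ and $R$ are convex and possibly nonsmooth, and the kernel $h$ describes the geometry. In empirical risk minimization, $f_i$ is the loss on one sample or one batch. The term $R$ is an optional constraint or regularizer.

**Stochastic proximal point algorithms.** These methods apply the proximity operator of one random component at each iteration [3, 5]. The Bregman version, BSPPA, was analyzed by Davis, Drusvyatskiy and MacPhee [7]. With stepsize $\alpha$ and noise level $\sigma^2$, its error bound has the form $D_h(x_*,x_0)/(\alpha k)+\alpha\sigma^2$. The second term limits the rate to $O(1/\sqrt k)$.

**Variance reduction.** For smooth Euclidean problems, SAGA- and SVRG-type corrections remove this term [18]. Traoré and Ochs [19, Theorems 4.6 and 4.7] extended this to Bregman distances, building on Dragomir, Even and Hendrikx [9]. They obtain an $O(1/k)$ rate for convex problems and a linear rate for relatively strongly convex ones. For their variance-reduced methods, the hypotheses are verified when the $f_i$ are relatively smooth, the minimizer is interior, $h^*$ has full domain, and a gain function is bounded along the run. They leave nonsmooth components, boundary minimizers and inexact steps open. The Bregman methods of [12, 14] also require differentiable components.

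**Nonsmooth sums.** In Euclidean geometry, nonsmooth components are covered by Point-SAGA [8] and by SMPM [6], which attains $O(1/k^2)$ under strong convexity. Woodworth and Srebro [21] determined the optimal number of proximal calls, and their upper bounds rest on the smoothness of the Euclidean Moreau envelope. Bregman ADMM [20] and the stochastic Bregman method of multipliers [22] have $O(1/k)$ bounds on the objective residual and the squared constraint violation for strongly convex kernels. Those analyses measure multipliers in the Euclidean norm. For $\ell_1$-Lipschitz functions on $\mathbb R^d$, the square of that norm can be of order $d$.

**Contributions.** We give a variance-reduced BSPPA whose error, in the basic case, satisfies
$$
\mathsf E[F(\bar x_k)]-F(x_*)\le\frac{3D_h(x_*,x_0)}{\alpha k}+\frac{15n}{k}\,\alpha\sigma^2 .
$$
The noise term of BSPPA is thus multiplied by $O(n/k)$, without differentiability (Theorem 4.4). Relative strong convexity gives $O(n/k^2)$ (Theorem 4.5). For $\Lambda$-Lipschitz functions in $\ell_1$ on the simplex, the error is $O(\Lambda\sqrt n\log d/k)$, and Appendix A gives a matrix analogue. The theorems also cover Poisson inverse problems with boundary solutions and inexact steps. For smooth components and a globally bounded gain, restarting the method accelerates both rates of [19].

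Two devices are used. Each block of variables stores the flattest point it has visited, and exchanges it with the iterate when a flatter point appears. This controls the worst local metric of the whole run at the cost of one extra Bregman distance. The correction term is then chosen from a pathwise Davis inequality of the kind proved by Beiglböck and Siorpaes [4]; see [10] for the link with online learning. Letting the dual metric follow the primal iterate is an idea from Sherman's area convexity [17]; see also [11].

## 2. Preliminaries

### 2.1. Notation

We write $\mathbb R^d=\mathbb R^{d_1}\times\dots\times\mathbb R^{d_b}$ and $x=(x^1,\dots,x^b)$. Each block carries a Euclidean norm $\|\cdot\|$. For a table $s=(s_1,\dots,s_n)\in(\mathbb R^d)^n$ we put $s^j=(s_1^j,\dots,s_n^j)$, so that $\|s^j\|^2=\sum_i\|s_i^j\|^2$.

The indices $i_0,i_1,\dots$ are independent and uniform on $[n]=\{1,\dots,n\}$. We write $\mathsf E_k$ for the expectation given $i_0,\dots,i_{k-1}$. Every random variable below takes finitely many values.

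### 2.2. Bregman distance

The kernel is $h(x)=\sum_jh_j(x^j)$, where each $h_j$ is a Legendre function. The choice $b=1$ allows any Legendre kernel, and we call $h$ *separable* when $b=d$. Let $U_j=\operatorname{int}\operatorname{dom}h_j$ and $U=\prod_jU_j$. For $u\in\operatorname{dom}h$ and $x\in U$, set
$$
D_h(u,x)=h(u)-h(x)-\langle\nabla h(x),u-x\rangle .
$$

The map $\nabla h_j$ is a bijection from $U_j$ onto $\operatorname{int}\operatorname{dom}h_j^*$, with inverse $\nabla h_j^*$ [16, Theorem 26.5]. For $x,z\in U_j$ and $t\in[0,1]$ we can therefore define
$$
x\oplus_tz=\nabla h_j^*\big((1-t)\nabla h_j(x)+t\nabla h_j(z)\big).
$$
With $\theta=\nabla h_j(x)$ we have $D_{h_j}(u,x)=h_j(u)+h_j^*(\theta)-\langle\theta,u\rangle$, which is convex in $\theta$. Hence
$$
D_{h_j}(u,x\oplus_tz)\le(1-t)D_{h_j}(u,x)+tD_{h_j}(u,z).\tag{2.1}
$$

Fix a starting point $x_0\in U$. We measure the distance to it by
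$$
J_j(m)=\inf_u\{D_{h_j}(u,m)+D_{h_j}(u,x_0^j)\},\qquad J(m)=\sum_jJ_j(m^j).\tag{2.2}
$$
Explicitly, $J_j(m)=h_j^*(\theta)+h_j^*(\theta_0)-2h_j^*(\frac{\theta+\theta_0}2)$, where $\theta=\nabla h_j(m)$ and $\theta_0=\nabla h_j(x_0^j)$.

**Definition 2.1.** Let $x_0^j\in X_j\subset U_j$. A function $a_j:X_j\to[0,\infty)$, not identically zero, is a *flatness function* if for all $x,z\in X_j$:

- **(F1)** $\|x-z\|^2\le2\max\{a_j(x),a_j(z)\}\,D_{h_j}(x,z)$;
- **(F2)** if $a_j(x)>a_j(z)$ and $t\in[0,1]$, then $x\oplus_tz\in X_j$ and $a_j(x\oplus_tz)\le a_j(x)$.

A flatness function plays the role of an inverse curvature. Its existence is a mild requirement.

**Proposition 2.2.**

1. If $h_j$ is $\rho$-strongly convex on a convex set $X_j$, then $a_j\equiv1/\rho$ is a flatness function.
2. Suppose $d_j=1$, $X_j$ is an interval, and $h_j''$ is continuous and positive. Then one may take for $a_j(m)$ the maximum of $1/h_j''$ between $x_0^j$ and $m$.
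3. Every $h_j$ with a continuous positive definite Hessian has a flatness function on $U_j$.

To a flatness function we attach two functions on $[0,\infty)$:
$$
\chi_j(\lambda)=\sup_{m\in X_j}\{\lambda a_j(m)-J_j(m)\},\qquad
\Phi_j(t)=\sup_{r\ge0}\{rt-\chi_j(r^2/2)\}.\tag{2.3}
$$
They do not depend on the $f_i$. If $a_j\equiv a$, then $\Phi_j(t)=t^2/(2a)$.

**Lemma 2.3.** The function $\Phi_j$ is finite, convex and nondecreasing, vanishes at $0$, and is differentiable on $(0,\infty)$. The function $\tau\mapsto\Phi_j(\sqrt\tau)$ is concave. For $m\in X_j$ and $\tau\ge0$,
$$
\Phi_j\Big(\sqrt{2a_j(m)\tau}\Big)\le\tau+J_j(m).\tag{2.4}
$$

All proofs are in Appendix B.

## 3. Problem setting

The following conditions hold throughout Sections 4 and 5.

**Assumptions 3.1.**

- **(A.i)** The functions $f_i$ and $R$ are proper, convex and lower semicontinuous. Moreover $U\subset\operatorname{dom}f_i$, $U\cap\operatorname{dom}R\ne\emptyset$, and $F_*:=\inf_UF>-\infty$.
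- **(A.ii)** Each $h_j$ has a flatness function $a_j$ on $X_j$, and $X:=\prod_jX_j$ contains $U\cap\operatorname{dom}R$.
- **(A.iii)** For some $\beta\ge0$, every $f_i+R-\beta h$ is convex on $\operatorname{dom}h$.

By convexity, $F_*$ is also the infimum of $F$ over $\overline U$. Condition (A.iii) always holds with $\beta=0$.

As in [19], we suppose that the proximal subproblems below have their minimizers in $U$. This is automatic when $h^*$ has full domain or $\operatorname{dom}R$ is bounded, by coercivity and essential smoothness.

## 4. BSPPA with nonsmooth variance reduction

**Algorithm 4.1.** Let $\alpha>0$. Define $w_0=1$, $w_{k+1}^2=w_k^2+\alpha\beta w_k$ and $\alpha_k=\alpha/w_k$. Start from $z_0=m_0=x_0$, $s_0=0\in(\mathbb R^d)^n$ and $q_0=0\in\mathbb R^b$. For $k=0,1,\dots$:

1. *Correction.* For each block $j$, put $N_k^j=(\|s_k^j\|^2+q_k^j)^{1/2}$ and
$$
e_k^j=-\frac1{12\alpha}\,\frac{\Phi_j'(N_k^j)}{N_k^j}\,s_{k,i_k}^j\qquad(e_k^j=0\text{ if }N_k^j=0).
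$$
2. *Proximal step.*
$$
x_{k+1}=\operatorname*{argmin}_x\Big\{f_{i_k}(x)+R(x)-\langle e_k,x\rangle+\frac1{\alpha_k}D_h(x,z_k)\Big\}.
$$
3. *Table.* With $\delta_k=w_k(x_{k+1}-z_k)$, set
$$
s_{k+1,i}=s_{k,i}+(\mathbf 1_{i=i_k}-1/n)\,\delta_k,\qquad q_{k+1}^j=q_k^j+\|\delta_k^j\|^2 .
$$
4. *Exchange.* For each block $j$, set
$$
(z_{k+1}^j,m_{k+1}^j)=\begin{cases}\big(x_{k+1}^j\oplus_{1/w_{k+1}^2}m_k^j,\ x_{k+1}^j\big)&\text{if }a_j(x_{k+1}^j)>a_j(m_k^j),\\[2pt] \big(x_{k+1}^j,\ m_k^j\big)&\text{otherwise.}\end{cases}
$$

The output is $\bar x_k=S_k^{-1}\sum_{t<k}w_tx_{t+1}$, where $S_k=\sum_{t<k}w_t$.

**Remark 4.2.** Since $\sum_is_{k,i}=0$, we have $\mathsf E_ke_k=0$. If $\beta=0$, the stepsize is constant and an exchange simply swaps $x_{k+1}^j$ and $m_k^j$. If in addition $R=0$ and the $a_j$ are constant, then $z_k=x_k$. The method is then an instance of the generic algorithm of [19], and in the Euclidean case it is a damped Point-SAGA.

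One can store the uncentered table, its mean and its blockwise squared norms. Steps 1 and 3 then cost $O(d)$ operations and $b$ scalar evaluations of the $\Phi_j'$.

Our only hypothesis on the noise concerns the problem data, and not the trajectory. For $m\in X$ write $\|g\|_m^2=\sum_ja_j(m^j)\|g^j\|^2$.

**Assumption 4.3.** There are $\sigma,A,B\ge0$ and $\Delta\in(0,\infty]$ with the following property. At every $x\in U\cap\operatorname{dom}R$ with $F(x)\le F_*+\Delta$, there are $g_i\in\partial f_i(x)$ such that
$$
\frac1n\sum_{i=1}^n\|g_i\|_m^2\le\sigma^2+A\,(F(x)-F_*)+B\,J(m)\qquad\text{for all }m\in X.\tag{4.1}
$$

The term $\sigma^2$ accommodates Lipschitz components, and $A$ accommodates smooth ones. The term $B$ allows the kernel to flatten far from $x_0$. A finite $\Delta$ restricts the requirement to one sublevel set.

### 4.1. Convergence analysis

We measure the error by
$$
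\mathcal E_k=\min\{F(\bar x_k)-F_*,\ \Delta\}.
$$
For $\Delta=\infty$ this is the usual objective gap. In general, $\mathsf P(F(\bar x_k)-F_*\ge\varepsilon)\le\mathsf E[\mathcal E_k]/\varepsilon$ for $0<\varepsilon\le\Delta$.

**Theorem 4.4 (convex case).** Let Assumptions 3.1 and 4.3 hold. Run Algorithm 4.1 with $\beta=0$ and $72\alpha^2nB\le1$. For every $u\in\operatorname{dom}h\cap\operatorname{dom}F$ and every $k>15\alpha nA$,
$$
\mathsf E[\mathcal E_k]\le\frac{3D_h(u,x_0)/\alpha+15\alpha n\sigma^2+k\,(F(u)-F_*)}{k-15\alpha nA}.
$$

The last term of the numerator vanishes for a minimizer $u=x_*\in\operatorname{dom}h$, interior or not. If $B=0$, every stepsize is allowed. If $A=B=0$, optimizing $\alpha$ gives
$$
\mathsf E[\mathcal E_k]\le\frac{14\,\sigma\sqrt{nD_h(x_*,x_0)}}{k}.\tag{4.2}
$$

**Theorem 4.5 (relatively strongly convex case).** Let Assumptions 3.1 and 4.3 hold with $\beta>0$, and let $x_*\in\operatorname{dom}h$ be a minimizer. If $72\alpha^2nB\le1$ and $\alpha\beta\le3$, then whenever $\beta k^2>90nA$,
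$$
\mathsf E[\mathcal E_k]\le\frac{18D_h(x_*,x_0)/\alpha^2+90n\sigma^2}{\beta k^2-90nA}.
$$

**Remark 4.6 (optimality).** Take $h=\frac12\|\cdot\|^2$, $n\ge2$ and $\Lambda$-Lipschitz components, so that $\sigma=\Lambda$, $A=B=0$ and $\Delta=\infty$. In large dimension, the following numbers of calls to a value, subgradient and proximal oracle are necessary for accuracy $\varepsilon$ [21, Theorems 1, 5 and 6].

- On a ball of radius $\rho$, for $\varepsilon<\Lambda\rho/(10\sqrt n)$, randomized methods need $\Omega(\sqrt n\Lambda\rho/\varepsilon)$ calls. Deterministic methods need $\Omega(n\Lambda\rho/\varepsilon)$.
- For $\beta$-strongly convex components and $\varepsilon<\Lambda^2/(200\beta n)$, randomized methods need $\Omega(\sqrt n\Lambda/\sqrt{\beta\varepsilon})$ calls.

Bound (4.2) matches the first randomized bound. Theorem 4.5 with $\alpha=1/\beta$ matches the second, because $D_h(x_*,x_0)\le2\Lambda^2/\beta^2$ for feasible $x_0$. So neither rate can be improved over the class of the theorems, and no deterministic splitting method attains (4.2). We do not claim optimality for each individual kernel.

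**Remark 4.7 (inexact steps).** Let $\phi_k$ be the objective in Step 2. The proofs use only that $x_{k+1}\in U\cap\operatorname{dom}R$ and that
$$
\phi_k(x_{k+1})+(\beta+1/\alpha_k)D_h(u,x_{k+1})\le\phi_k(u)+\varepsilon_k\qquad(u\in\operatorname{dom}h)\tag{4.3}
$$
holds with $\varepsilon_k=0$. For $\varepsilon_k>0$, this is an $\varepsilon$-subgradient criterion as in [13]. Suppose a deterministic subroutine meets it with prescribed tolerances. Then the only change is an extra term $\sum_{t<k}w_t\varepsilon_t$ on the right of (B.7), from which both theorems follow. The rates persist when this series converges.

## 5. Instantiation for specific kernels

In Corollaries 5.1–5.3 we take $\beta=0$ and suppose that a minimizer $x_*\in\operatorname{dom}h$ exists. Each bound on $g_1,\dots,g_n$ is required for some choice of subgradients at every point considered in Assumption 4.3.

### 5.1. Separable kernels and arbitrary norms

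**Corollary 5.1.** Let $h$ be separable, with $a_j$ as in Proposition 2.2(2). Then (4.1) holds as soon as it holds with $\langle g_i,\nabla^2h(m)^{-1}g_i\rangle$ in place of $\|g_i\|_m^2$.

In particular, let $|\cdot|$ be any norm with $\langle v,\nabla^2h(m)v\rangle\ge|v|^2$ for all $m\in X$ and all $v$. If $\frac1n\sum_i|g_i|_*^2\le\Lambda^2$, then for every $\alpha>0$,
$$
\mathsf E[\mathcal E_k]\le\frac{3D_h(x_*,x_0)/\alpha+15\alpha n\Lambda^2}{k}.
$$

These are the usual mirror descent constants, with which BSPPA has the bound $O(\Lambda\sqrt{D_h(x_*,x_0)/k})$. Here strong convexity is required on the whole box $X$. The next two kernels are not strongly convex on their boxes, and they use $B>0$.

### 5.2. Entropy and power kernels

**Corollary 5.2.** Let $h(x)=\sum_j(x^j\log x^j-x^j)$, $X_j=(0,\infty)$ and $a_j(m)=m$. Suppose $\max_j\frac1n\sum_i(g_i^j)^2\le\Lambda^2$, and take $\alpha=1/(12\Lambda\sqrt n)$. Then
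$$
\mathsf E[\mathcal E_k]\le\big(36D_h(x_*,x_0)+3\|x_0\|_1\big)\frac{\Lambda\sqrt n}{k}.
$$
On the simplex with uniform $x_0$, the factor in parentheses is at most $36\log d+3$.

Here the exchange is $z_{k+1}=\min(x_{k+1},m_k)$ and $m_{k+1}=\max(x_{k+1},m_k)$, coordinatewise. The symmetry coefficient of this kernel is zero, so [19, Theorem 4.7] gives no contraction. In contrast, if (A.iii) holds with $0<\beta\le36\Lambda\sqrt n$, Theorem 4.5 gives $O(n\Lambda^2\log d/(\beta k^2))$ on the simplex.

**Corollary 5.3.** Let $h=\frac1p\|\cdot\|_p^p$ with $1<p<2$ and $p'=p/(p-1)$. Let $x_0=0$, $X_j=\mathbb R$ and $a_j(m)=|m|^{2-p}/(p-1)$. Suppose $\frac1n\sum_i\|g_i\|_{p'}^2\le\Lambda^2$ and $\|x_*\|_p\le\rho$. With $\alpha=\rho^{p-1}/(12p'\Lambda\sqrt n)$,
$$
\mathsf E[\mathcal E_k]\le37\,p'\Lambda\rho\sqrt n/k .
$$

**Remark 5.4 (Poisson inverse problems).** Let $f_i(x)=\langle c_i,x\rangle-y_i\log\langle c_i,x\rangle$, with $c_i\in\mathbb R_+^d\setminus\{0\}$ and $y_i>0$. Suppose $R\ge0$ and that a minimizer $x_*\in\mathbb R_+^d$ exists. Each $f_i$ is bounded below, so on a sublevel set of $F$ every $\langle c_i,x\rangle$ stays away from zero. The gradients are bounded there. For any finite $\Delta$, Corollary 5.2 therefore gives $\mathsf E[\mathcal E_k]=O(1/k)$, even if $x_*$ has zero entries.

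For Burg's kernel $-\sum_j\log x^j$ and $\operatorname{dom}R\subset[0,\rho]^d$, take $a_j\equiv\rho^2$ on $(0,\rho]$ and $x_0\in U\cap\operatorname{dom}R$. The point $u=(1-\frac1k)x_*+\frac1kx_0$ satisfies $k(F(u)-F_*)\le F(x_0)-F_*$ and $D_h(u,x_0)\le d\log k+O(1)$. Theorem 4.4 then gives $O(\log k/k)$ for every stepsize, although $x_*$ may lie outside $\operatorname{dom}h$.

### 5.3. Smooth components and bounded gain

Suppose $U=\mathbb R^d$ and $I\preceq\nabla^2h\preceq GI$ for some inner product. Then the constant $G$ is a gain function in the sense of [19]. Let $\gamma_h=\inf_{x\ne z}D_h(x,z)/D_h(z,x)$ be the symmetry coefficient.

**Corollary 5.5.** In this setting, let $R=0$, let each $f_i$ be convex and $L$-smooth relative to $h$, and let $x_*$ be a minimizer. Let $D_0\ge D_h(x_*,x_0)$, $\varepsilon_0\ge F(x_0)-F_*$ and $0<\varepsilon\le\varepsilon_0/2$. The restart scheme of Appendix B.4 reaches expected error $\varepsilon$ with
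$$
O\Big(n\log\frac{\varepsilon_0}\varepsilon+\sqrt{\frac{nGLD_0}{\varepsilon}}\Big)
$$
component gradient and proximal evaluations. If $F$ is $\mu$-strongly convex relative to $h$, the count is
$$
O\Big(\Big(n+\sqrt{\frac{nGL}{\gamma_h\mu}}\Big)\log\frac{\varepsilon_0}\varepsilon\Big).
$$

With the same gain, the two theorems of [19] give a complexity of order $1/\varepsilon$ and of order $(n+GL/(\gamma_h\mu))\log(1/\varepsilon)$, respectively. Since such kernels are equivalent to a quadratic, accelerated rates are also available from Euclidean methods [2]. The purpose of the corollary is to show that Theorem 4.4 strengthens both conclusions of [19] in this case. We do not claim that gain bounds holding only along a trajectory imply Assumption 4.3.

## 6. Conclusion

Variance reduction for BSPPA does not require smoothness. Under the growth condition (4.1), one proximal step per iteration gives the rates $O(\sqrt n/k)$ and $O(n/k^2)$, including for boundary solutions and inexact steps. For a nonseparable kernel, the constants depend on the smallest curvature within each block. Appendix A avoids this loss, up to logarithms, for the von Neumann entropy. We do not know how far that construction extends, nor whether the logarithms are necessary.

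## Appendix A. The von Neumann entropy

Let $h(x)=\operatorname{tr}(x\log x-x)$ on the space $\mathbb S^d$ of symmetric matrices, with $d\ge2$. Let $R$ be the indicator of $\{x\succeq0:\operatorname{tr}x=1\}$. Given $\Lambda>0$, put
$$
\kappa=\lceil\log_2d\rceil+1,\qquad\rho=(32\kappa)^{-1/2},\qquad\alpha=\frac{\rho}{\Lambda\sqrt n}.
$$
Let $\mathcal Y=\{y\in(\mathbb S^d)^n:\sum_iy_i^2\preceq\rho^2I\}$. For $m\succ0$ and $s\in(\mathbb R^{d\times d})^n$, define
$$
\Psi_m(s)=\max_{y\in\mathcal Y}\Big\{\langle y,s\rangle-8\kappa\sum_i\operatorname{tr}(y_imy_i)\Big\}.
$$

**Algorithm A.1.** Start from $x_0=z_0=m_0=I/d$ and $s_0=0$. For $k=0,1,\dots$:

1. Let $y_k$ attain the maximum in $\Psi_{m_k}(s_k)$, and set $e_k=-y_{k,i_k}/\alpha$.
2. Take the proximal step of Algorithm 4.1 with $\alpha_k=\alpha$.
3. Update $s_k$ as in Algorithm 4.1, using $\delta_k=2z_k^{1/2}(x_{k+1}^{1/2}-z_k^{1/2})$.
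4. Let $Z(m)=\exp(\log x_{k+1}+\log m_k-\log m)$. Choose $m_{k+1}$ minimizing $\operatorname{tr}Z(m)+\operatorname{tr}m$ over $m\succeq m_k$, and set $z_{k+1}=Z(m_{k+1})$.

Steps 1 and 4 are auxiliary problems that do not involve the $f_i$. We count only proximal steps.

**Theorem A.2.** Let (A.i) hold. Suppose that at every positive definite $x$ of trace one there are $g_i\in\partial f_i(x)$ with $\frac1n\sum_ig_i^2\preceq\Lambda^2I$. Then $\bar x_k=\frac1k\sum_{t=1}^kx_t$ satisfies
$$
\mathsf E[F(\bar x_k)]-F_*\le\frac{17\,\Lambda\sqrt{n\kappa}\,\log d}{k}.
$$

## Appendix B. Proofs

### B.1. Fundamental results

Let $x_{t+1,i}$ and $\delta_{t,i}$ be the values that $x_{t+1}$ and $\delta_t$ would take if $i_t=i$. They are determined by $i_0,\dots,i_{t-1}$ and appear only in the analysis. Set
$$
T_k=\sum_{t<k}w_t\Big(\frac1n\sum_if_i(x_{t+1,i})+R(x_{t+1})\Big),\qquad
\mathcal D_k=\sum_{t<k}w_t^2D_h(x_{t+1},z_t).
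$$
The next two propositions bound $T_k$ from above and from below.

**Proposition B.1.** For $u\in\operatorname{dom}h\cap\operatorname{dom}F$,
$$
\alpha\mathsf E[T_k]-\alpha S_kF(u)\le2D_h(u,x_0)+\mathsf E\Big[\alpha\sum_{t<k}w_t\langle e_t,x_{t+1}-z_t\rangle-\mathcal D_k-D_h(u,m_k)\Big].
$$

**Proof.** By (A.iii), the function $\phi_t-(\beta+1/\alpha_t)D_h(\cdot,x_{t+1})$ is convex on $\operatorname{dom}h$. Its directional derivatives at $x_{t+1}$ are those of $\phi_t$, so $x_{t+1}$ minimizes it. This proves (4.3) with $\varepsilon_t=0$.

Next, the exchange satisfies
$$
w_{t+1}^2D_h(u,z_{t+1})+D_h(u,m_{t+1})\le w_{t+1}^2D_h(u,x_{t+1})+D_h(u,m_t).\tag{B.1}
$$
In a block without an exchange this is an equality. In a block with an exchange it follows from (2.1) with weight $1/w_{t+1}^2\le1$.

Put $V_t=w_t^2D_h(u,z_t)+D_h(u,m_t)$. Multiply (4.3) by $\alpha w_t$, note that $\alpha w_t(\beta+1/\alpha_t)=w_{t+1}^2$, and apply (B.1). This gives
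$$
\alpha w_t\big[(f_{i_t}+R)(x_{t+1})-(f_{i_t}+R)(u)\big]+w_t^2D_h(x_{t+1},z_t)\le V_t-V_{t+1}+\alpha w_t\langle e_t,x_{t+1}-u\rangle .
$$
We have $\mathsf E_t\langle e_t,z_t-u\rangle=0$ and $\mathsf E_tf_{i_t}(x_{t+1})=\frac1n\sum_if_i(x_{t+1,i})$. Sum over $t<k$ and take expectations, using $V_0=2D_h(u,x_0)$ and $V_k\ge D_h(u,m_k)$. ∎

Define tables $\xi_t$ by $\xi_{t,i}=\mathbf 1_{i=i_t}\delta_t$, and let $M_k=\sum_{t<k}(\xi_t-\mathsf E_t\xi_t)$. This martingale allows us to test against subgradients that depend on the whole run. A similar step appears in the Euclidean analysis of [1].

**Proposition B.2.** Fix a realization. Let $\ell_i\le f_i$ be affine functions with slopes $g_i$, and let $\ell=\frac1n\sum_i\ell_i$. Then
$$
T_k\ge S_k(\ell+R)(\bar x_k)+\sum_{t<k}\frac{w_t}n\sum_i\langle g_i,x_{t+1,i}-x_{t+1}\rangle .\tag{B.2}
$$
Moreover,
$$
s_{k,i}-M_{k,i}=\frac1n\sum_{t<k}(\delta_{t,i}-\delta_t).\tag{B.3}
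$$

**Proof.** We have $f_i(x_{t+1,i})\ge\ell_i(x_{t+1})+\langle g_i,x_{t+1,i}-x_{t+1}\rangle$. Summing and applying Jensen's inequality to $\ell+R$ gives (B.2). Identity (B.3) follows from $s_{k,i}=\sum_{t<k}(\xi_{t,i}-\delta_t/n)$ and $\mathsf E_t\xi_{t,i}=\delta_{t,i}/n$. ∎

### B.2. Technical lemmas

**Proof of Proposition 2.2.** In (1), condition (F1) is strong convexity and (F2) is vacuous.

In (2), the interval between $x$ and $z$ is covered by the two intervals joining them to $x_0^j$. Taylor's formula then gives (F1). Condition (F2) holds because $x\oplus_tz$ lies between $x$ and $z$.

For (3), write $\operatorname{int}\operatorname{dom}h_j^*$ as an increasing union of compact convex sets $K_l$. Let $l(x)$ be the first index with $\nabla h_j(x)\in K_l$. Define $a_j(x)$ as the maximum of $\|(\nabla^2h_j)^{-1}\|$ over the convex hull of $\nabla h_j^*(K_{l(x)})$, which is a compact subset of $U_j$. The segment $[x,z]$ lies in the larger of the two hulls, which gives (F1). The inequality $l(x\oplus_tz)\le\max\{l(x),l(z)\}$ gives (F2). ∎

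**Proof of Lemma 2.3.** The function $\chi_j$ is convex. Since $J_j\ge0$ and $J_j(x_0^j)=0$, we have $\chi_j\ge0$ and $\chi_j(0)=0$. As $a_j\not\equiv0$, the function $\chi_j(r^2/2)$ grows at least quadratically in $r$. Hence $\Phi_j$ is finite, convex and nondecreasing, with $\Phi_j(0)=0$.

The function
$$
\Phi_j(\sqrt\tau)=\sup_{\lambda\ge0}\{\sqrt{2\lambda\tau}-\chi_j(\lambda)\}
$$
is a partial supremum of a jointly concave function, so it is concave. At $t>0$, convexity gives $\Phi'_{j,-}(t)\le\Phi'_{j,+}(t)$, and this concavity gives the reverse inequality. So $\Phi_j$ is differentiable there.

Finally, for all $r\ge0$,
$$
r\sqrt{2a_j(m)\tau}\le\tau+a_j(m)r^2/2\le\tau+J_j(m)+\chi_j(r^2/2),
$$
which is (2.4). ∎

In the next two lemmas, $\Phi$ is one of the $\Phi_j$ and $\psi(\tau)=\Phi(\sqrt\tau)$. The first is a version of the pathwise Davis inequality [4]. The second combines it with an inequality of Lépingle's type [15]. We prove both in the form needed here.

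**Lemma B.3.** Let $\zeta_t$ be vectors in a Euclidean space and let $r_t\ge\|\zeta_t\|$. Put
$$
s_t=\sum_{l<t}\zeta_l,\qquad q_t=\sum_{l<t}r_l^2,\qquad N_t=(\|s_t\|^2+q_t)^{1/2},\qquad y_t=\frac{\Phi'(N_t)}{N_t}s_t,
$$
with $y_t=0$ if $N_t=0$. Then
$$
\Phi(\|s_k\|)\le\sum_{t<k}\langle y_t,\zeta_t\rangle+3\Phi(\sqrt{q_k}).
$$

**Proof.** Since $\|s_k\|\le N_k$, it suffices to show that
$$
\Phi(N_{t+1})-\Phi(N_t)-\langle y_t,\zeta_t\rangle\le3\big(\psi(q_t+r_t^2)-\psi(q_t)\big).
$$
We drop the index $t$. If $N=0$, the left side is at most $\psi(2r^2)\le2\psi(r^2)$, and $q=0$.

Otherwise let $H=(N^2+r^2)^{1/2}$ and $\Gamma=\Phi(H)-\Phi(N)$. We have $N_{t+1}^2=H^2+2\langle s,\zeta\rangle+\|\zeta\|^2$ and $y=2\psi'(N^2)s$. The tangent inequality for $\psi$ at $H^2$ bounds the left side by
$$
\Gamma+\psi'(H^2)r^2+2\big(\psi'(N^2)-\psi'(H^2)\big)Nr .
$$
The second term is at most $\Gamma$, by concavity of $\psi$. By convexity of $\Phi$, the third term satisfies
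$$
\Big(\frac{\Phi'(N)}N-\frac{\Phi'(H)}H\Big)Nr\le\Phi'(N)(H-N)\frac rH\le\Gamma .
$$
Finally $\Gamma=\psi(N^2+r^2)-\psi(N^2)\le\psi(q+r^2)-\psi(q)$, because $N^2\ge q$. ∎

**Lemma B.4.** Let $\xi_t$ be a Euclidean vector determined by $i_0,\dots,i_t$. Put $M_k=\sum_{t<k}(\xi_t-\mathsf E_t\xi_t)$ and $q_k=\sum_{t<k}\|\xi_t\|^2$. Then
$$
\mathsf E\,\Phi(\|M_k\|/\sqrt2)\le6\,\mathsf E\,\Phi(\sqrt{q_k}).
$$

**Proof.** Let $\nu_t=\mathsf E_t\|\xi_t\|$, $r_t^2=\|\xi_t\|^2+\nu_t^2$ and $Q_k=\sum_{t<k}r_t^2$. Apply Lemma B.3 to $\zeta_t=(\xi_t-\mathsf E_t\xi_t)/\sqrt2$, which satisfies $\|\zeta_t\|\le r_t$. The linear terms have mean zero, so
$$
\mathsf E\,\Phi(\|M_k\|/\sqrt2)\le3\,\mathsf E\,\psi(Q_k).
$$
Since $Q_t\ge q_t$ and $\psi$ is concave,
$$
\psi(Q_{t+1})-\psi(Q_t)\le\big[\psi(q_t+\nu_t^2)-\psi(q_t)\big]+\big[\psi(q_{t+1})-\psi(q_t)\big].
$$
The map $v\mapsto\Phi(\sqrt{q_t+v^2})$ is convex, so Jensen's inequality gives $\psi(q_t+\nu_t^2)\le\mathsf E_t\psi(q_{t+1})$. Summing over $t$, we get $\mathsf E\psi(Q_k)\le2\mathsf E\psi(q_k)$. ∎

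### B.3. Proofs of Section 4.1

**Proof of Theorems 4.4 and 4.5.** Put
$$
P=\sum_j\Phi_j\Big(\sqrt{q_k^j}\Big),\qquad Y=\sum_j\Phi_j(\|s_k^j\|).
$$

*Step 1: the stored point controls $P$.* By induction and (F2), the points $x_t,z_t,m_t$ lie in $X$. The sequence $a_j(m_t^j)$ is nondecreasing, and it dominates $a_j(x_t^j)$ and $a_j(z_t^j)$. So (F1) gives
$$
q_k^j\le2a_j(m_k^j)\sum_{t<k}w_t^2D_{h_j}(x_{t+1}^j,z_t^j).
$$
Apply (2.4), sum over $j$, and use (2.2):
$$
P\le\mathcal D_k+J(m_k)\le\mathcal D_k+D_h(u,m_k)+D_h(u,x_0).\tag{B.4}
$$

*Step 2: upper bound on $T_k$.* In block $j$, apply Lemma B.3 with $\zeta_t=s_{t+1}^j-s_t^j$ and $r_t=\|\delta_t^j\|$. This is allowed because $\|\zeta_t\|^2=(1-1/n)r_t^2$. Since $\sum_is_{t,i}=0$, we have $\langle s_t^j,\zeta_t\rangle=\langle s_{t,i_t}^j,\delta_t^j\rangle$. Therefore $\langle y_t,\zeta_t\rangle=-12\alpha\langle e_t^j,\delta_t^j\rangle$, and summing over the blocks gives
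$$
\alpha\sum_{t<k}\langle e_t,\delta_t\rangle\le\tfrac14P-\tfrac1{12}Y .
$$
Together with Proposition B.1 and (B.4), this yields
$$
\alpha\mathsf E[T_k]\le\alpha S_kF(u)+3D_h(u,x_0)-\tfrac34\mathsf E[P]-\tfrac1{12}\mathsf E[Y].\tag{B.5}
$$

*Step 3: choice of the minorants.* Fix $x^\circ\in U$ with $F(x^\circ)<F_*+\Delta$. Note that $\bar x_k\in U\cap\operatorname{dom}R$. If $F(\bar x_k)\le F_*+\Delta$, let $x'=\bar x_k$. Otherwise choose $x'$ strictly between $x^\circ$ and $\bar x_k$ with $F(x')=F_*+\Delta$. This is possible because $F$ is finite, convex and lower semicontinuous on that segment, hence continuous on it. In both cases $F(x')=F_*+\mathcal E_k$.

Take the subgradients $g_i$ of Assumption 4.3 at $x'$, and let $\ell_i=f_i(x')+\langle g_i,\cdot-x'\rangle$. We claim that
$$
(\ell+R)(\bar x_k)\ge F_*+\mathcal E_k .
$$
In the first case this is an equality. In the second, the convex function $\ell+R$ equals $F(x')$ at $x'$ and is smaller at $x^\circ$. It is therefore at least $F(x')$ at $\bar x_k$.

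Since $w_t(x_{t+1,i}-x_{t+1})=\delta_{t,i}-\delta_t$, Proposition B.2 now gives
$$
T_k\ge S_k(F_*+\mathcal E_k)+\langle g,s_k-M_k\rangle .\tag{B.6}
$$

*Step 4: the inner product.* By (2.3), $rt\le\Phi_j(t)+\chi_j(r^2/2)$. Use this with $r=12\alpha\|g^j\|$, once for $t=\|s_k^j\|$ and once for $t=\|M_k^j\|/\sqrt2$. We obtain
$$
\alpha|\langle g,s_k-M_k\rangle|\le\frac Y{12}+\frac{\sqrt2}{12}\sum_j\Phi_j\Big(\frac{\|M_k^j\|}{\sqrt2}\Big)+\frac{1+\sqrt2}{12}\sum_j\chi_j(72\alpha^2\|g^j\|^2).
$$
By Lemma B.4, the middle term has expectation at most $\frac{\sqrt2}2\mathsf E[P]\le\frac34\mathsf E[P]$. Since $X$ is a product and $72\alpha^2nB\le1$, inequality (4.1) gives
$$
\sum_j\chi_j(72\alpha^2\|g^j\|^2)=\sup_{m\in X}\Big\{72\alpha^2\sum_i\|g_i\|_m^2-J(m)\Big\}\le72\alpha^2n(\sigma^2+A\mathcal E_k).
$$

*Step 5: conclusion.* Combine these bounds with (B.5) and (B.6). The terms in $P$ and $Y$ cancel, and $6(1+\sqrt2)\le15$. Dividing by $\alpha$, we find
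$$
(S_k-15\alpha nA)\,\mathsf E[\mathcal E_k]\le\frac{3D_h(u,x_0)}\alpha+15\alpha n\sigma^2+S_k(F(u)-F_*).\tag{B.7}
$$
For $\beta=0$ we have $S_k=k$, which proves Theorem 4.4.

For $0<\alpha\beta\le3$, we have $w_{t+1}/w_t\le\sqrt{1+\alpha\beta}\le2$. Hence
$$
w_{t+1}-w_t=\frac{\alpha\beta}{1+w_{t+1}/w_t}\ge\frac{\alpha\beta}3 .
$$
It follows that $w_t\ge\alpha\beta(t+1)/3$ and $S_k\ge\alpha\beta k^2/6$. Taking $u=x_*$ in (B.7) proves Theorem 4.5. ∎

### B.4. Proofs of Section 5 and Appendix A

**Proof of Corollary 5.1.** Given $m\in X$, choose $\tilde m^j$ between $x_0^j$ and $m^j$ with $a_j(m^j)=1/h_j''(\tilde m^j)$. Then $\tilde m\in X$ and $\|g\|_m^2=\langle g,\nabla^2h(\tilde m)^{-1}g\rangle$.

As a function of $\theta=h_j'(m^j)$, the quantity $J_j$ has derivative $(h_j^*)'(\theta)-(h_j^*)'(\frac{\theta+\theta_0}2)$. This has the sign of $\theta-\theta_0$, so $J(\tilde m)\le J(m)$. The first claim follows.

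For the second, conjugating the curvature bound gives $\langle g,\nabla^2h(m)^{-1}g\rangle\le|g|_*^2$. Apply Theorem 4.4 with $\sigma=\Lambda$ and $A=B=0$. ∎

**Proof of Corollary 5.2.** Conditions (F1) and (F2) hold because $1/h_j''(m)=m$ is increasing. Here $J_j(m)=\big(\sqrt m-(x_0^j)^{1/2}\big)^2$, so $m\le2x_0^j+2J_j(m)$. Thus (4.1) holds with $\sigma^2=2\Lambda^2\|x_0\|_1$, $A=0$ and $B=2\Lambda^2$. The stated stepsize gives $72\alpha^2nB=1$, and Theorem 4.4 applies. ∎

**Proof of Corollary 5.3.** The function $h_j'$ is locally absolutely continuous, with derivative $1/a_j$ away from zero, and $a_j$ increases with $|m|$. This gives (F1) and (F2). Also
$$
J(m)=(1-2^{1-p'})\|m\|_p^p/p'\ge\|m\|_p^p/(2p').
$$
By Hölder's inequality and the bound $t^{2-p}\le1+t^p$,
$$
\frac1n\sum_i\|g_i\|_m^2\le p'\Lambda^2\|m\|_p^{2-p}\le p'\Lambda^2\rho^{2-p}+2p'^2\Lambda^2\rho^{2-2p}J(m).
$$
Again $72\alpha^2nB=1$, and Theorem 4.4 gives the bound $(36p'+\frac54)\Lambda\rho\sqrt n/k$. ∎

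**Proof of Corollary 5.5.** Take $b=1$ and $a_1\equiv1$. Given an anchor $v$, replace $f_i$ by $f_i-\langle\nabla f_i(v),\cdot\rangle$ and set $R=\langle\nabla F(v),\cdot\rangle$. This costs $n$ gradients and leaves $F$ unchanged.

Each $f_i$ is convex and $LG$-smooth, so cocoercivity gives
$$
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(x_*)\|^2\le2LG(F(x)-F_*).
$$
Hence the shifted components satisfy (4.1) with $\sigma^2=4LG(F(v)-F_*)$, $A=4LG$, $B=0$ and $\Delta=\infty$. After $k=\lceil300\alpha nLG\rceil$ steps from a starting point $x_0$, Theorem 4.4 gives
$$
\mathsf E[F(\bar x_k)\mid v]-F_*\le\frac{D_h(x_*,x_0)}{80\alpha^2nLG}+\frac{F(v)-F_*}4 .
$$
The first anchor is the initial point, and each output becomes the next anchor.

In the convex case, start every stage from the original $x_0$. At stage $l=0,1,\dots$ take $\alpha^2=2^lD_0/(20nLG\varepsilon_0)$. By induction, the expected error after $l$ stages is at most $2^{-l}\varepsilon_0$. Summing the stage costs gives the first bound.

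In the strongly convex case, start each stage from $v$. Then $D_h(x_*,v)\le(F(v)-F_*)/(\gamma_h\mu)$. With $\alpha^2=1/(20nLG\gamma_h\mu)$, each stage halves the expected error, which gives the second bound. ∎

**Proof of Theorem A.2.** We use the notation of Appendix B.1 with $w_t=1$. Let $u$ be a minimizer, so that $D_h(u,x_0)\le\log d$.

*The exchange.* The minimum in Step 4 exists by coercivity. Comparison with $m=m_t$ gives
$$
\operatorname{tr}z_{t+1}+\operatorname{tr}m_{t+1}\le\operatorname{tr}x_{t+1}+\operatorname{tr}m_t .
$$
In particular $\operatorname{tr}z_{t+1}\le1$. Since $\log z_{t+1}+\log m_{t+1}=\log x_{t+1}+\log m_t$, inequality (B.1) also follows.

Subtracting the mean from a table $y\in\mathcal Y$ decreases $\sum_iy_i^2$ and preserves $\langle y,s_t\rangle$. By uniqueness of the maximizer, $\sum_iy_{t,i}=0$, so $\mathsf E_te_t=0$. Propositions B.1 and B.2 therefore hold for Algorithm A.1.

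*The stored matrix dominates the center.* We show that $z_t\preceq2\kappa m_t$. This is clear for $t=0$. For $t\ge1$, write $z=z_t$ and $m=m_t$, and let
$$
W=\int_0^\infty(m+\tau I)^{-1}z\,(m+\tau I)^{-1}d\tau\succeq0
$$
be the derivative of $\log$ at $m$ applied to $z$. The gradient of the objective of Step 4 at $m$ is $I-W$. Every positive semidefinite direction is feasible, so $W\preceq I$. Inverting the derivative of $\log$ gives $z=\int_0^1m^\tau Wm^{1-\tau}d\tau$.

Since $m\succeq I/d$, its spectrum is covered by $[1,\infty)$ and the intervals $[2^{-l},2^{1-l})$ for $1\le l<\kappa$. Let $\Pi_0,\dots,\Pi_{\kappa-1}$ be the corresponding spectral projections. For $l\ge1$, the integral formula gives $\|\Pi_lz\Pi_l\|_{\rm op}\le2^{1-l}$. For $l=0$, the trace bound gives $\|\Pi_0z\Pi_0\|_{\rm op}\le1$. In both cases $\Pi_lz\Pi_l\preceq2\Pi_lm\Pi_l$. By the Cauchy–Schwarz inequality,
$$
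z\preceq\kappa\sum_l\Pi_lz\Pi_l\preceq2\kappa m .
$$

*The increments.* Let $v_t=x_{t+1}^{1/2}-z_t^{1/2}$ and $\omega_t=D_h(x_{t+1},z_t)$. Apply the scalar inequality $x\log(x/z)-x+z\ge(\sqrt x-\sqrt z)^2$ to all pairs of eigenvalues, weighted by the squared inner products of the eigenvectors. This gives $\|v_t\|_F^2\le\omega_t$. Also $x_{t+1}-z_t=\frac12(\delta_t+\delta_t^\top)+v_t^2$. Hence, for symmetric $g$,
$$
|\langle g,x_{t+1}-z_t-\delta_t\rangle|\le\|g\|_{\rm op}\,\omega_t,\qquad\operatorname{tr}(\delta_t^\top m_t^{-1}\delta_t)\le8\kappa\,\omega_t .\tag{B.8}
$$

*The potential.* The function $\Psi_m$ vanishes at $0$ and is nonincreasing in $m$. It is the conjugate of a strongly convex function, so
$$
\Psi_m(s+\zeta)\le\Psi_m(s)+\langle\nabla\Psi_m(s),\zeta\rangle+\frac1{32\kappa}\sum_i\operatorname{tr}(\zeta_i^\top m^{-1}\zeta_i).
$$
Apply this along $(s_t)$ and along $(M_t)$. The matrix $m_t$ is known before $i_t$ is drawn, and a variance is at most a second moment. So (B.8) gives
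$$
\Psi_{m_k}(s_k)\le-\alpha\sum_{t<k}\langle e_t,\delta_t\rangle+\tfrac14\mathcal D_k,\qquad\mathsf E\,\Psi_{m_k}(M_k)\le\tfrac14\mathsf E\,\mathcal D_k .
$$
Since $\alpha\|e_t\|_{\rm op}\le\rho$, Proposition B.1 and (B.8) yield
$$
\alpha\mathsf E[T_k]\le\alpha kF_*+2\log d-\mathsf E\big[\Psi_{m_k}(s_k)+(\tfrac34-\rho)\mathcal D_k+D_h(u,m_k)\big].
$$

*Conclusion.* Take the subgradients $g_i$ at $\bar x_k$, so that $\pm\alpha g\in\mathcal Y$. For $y\in\mathcal Y$ we have $\langle y,s\rangle\le\Psi_m(s)+\frac14\operatorname{tr}m$, because $8\kappa\rho^2=\frac14$. Proposition B.2 and (B.8) then give
$$
\begin{aligned}
\alpha\mathsf E[T_k]&\ge\mathsf E\big[\alpha kF(\bar x_k)+\alpha\langle g,s_k-M_k\rangle-2\rho\mathcal D_k\big]\\
&\ge\mathsf E\big[\alpha kF(\bar x_k)-\Psi_{m_k}(s_k)-\tfrac12\operatorname{tr}m_k-(\tfrac14+2\rho)\mathcal D_k\big].
\end{aligned}
$$
We have $3\rho\le\frac12$. Also $\frac12\operatorname{tr}m-D_h(u,m)=\log2-D_h(u,m/2)\le\log2$. Comparing the two bounds on $\mathsf E[T_k]$ gives
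$$
\alpha k\,\mathsf E[F(\bar x_k)-F_*]\le2\log d+\log2\le3\log d .
$$
The theorem follows from $3\sqrt{32}\le17$. ∎
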